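# A short convergence proof for higher-order two-state neural networks with modified updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vidyasagar (1994) attached to each multilinear objective function of degree $m$ a synchronous updating rule with memory, and showed that its trajectories eventually have a period dividing $m$. We give a short, self-contained proof. The latest $m$ states are stored according to their time modulo $m$. An update then alters a single argument of one fixed polynomial and cannot decrease its value, so the shifting and cancellation of sums in the original proof are not needed. The proof covers all trajectories on which no neuron receives a zero input. It also covers zero inputs, provided that they are given a fixed sign or that the neuron returns to its state of $m$ steps earlier. Some such proviso is necessary: if a neuron with zero input retains its current state, the conclusion holds for $m\le 2$, but there is a counterexample for every $m\ge 3$.

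**Keywords.** Higher-order networks; modified updating; limit cycles; asynchronous updating; tie-breaking.

## 1. Introduction

A Hopfield network with symmetric weight matrix $W$ evolves on $\{-1,1\}^n$ according to

$$\mathbf x(t+1)=\operatorname{sign}[W\mathbf x(t)+\boldsymbol\theta]. \tag{1}$$

Suppose $W$ has zero diagonal and the neurons are updated one at a time. Then convergence has a very simple cause: a quadratic objective function never decreases, and it takes only finitely many values (Hopfield 1982). When all neurons are updated together, the eventual period is one or two (Goles & Olivos 1980; Goles *et al* 1985). Cosnard *et al* (1988) obtain a related result for a single neuron with a memory of length $k$ and symmetric linear coefficients, whose periods divide $k+1$.

The main theorem of Vidyasagar (1994, theorem 5) extends the period-two result to objective functions of any degree $m$, using a rule that looks at the latest $m-1$ states. Its proof, which is the only earlier one we know for general $m$, uses an energy whose arguments are past states listed by *age*. All of these arguments move at every time step. The bulk of the proof, equations (78)–(84) of that paper, therefore goes into finding the change in energy. Two families of index tuples are matched, the matched terms are cancelled, and the two remaining sums are re-indexed.

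In this paper the states are listed by their *time modulo $m$*. The energy takes the same values as before, but only one of its arguments moves at each step, and its change can be read off from the definition of the rule. What remains is Hopfield's argument, applied to $mn$ neurons. No earlier result is invoked. The same viewpoint identifies the limit cycles, and it handles zero inputs, which the original proof does not discuss.

The device has precedents. For $m=2$ it is the reduction of parallel to serial updating on a doubled network, due to Bruck & Goodman (1988) and Bruck (1990). A ring of copies of a network, updated in turn, is used for delayed pairwise interactions by Herz *et al* (1991). Nguyen *et al* (2015) maximize a symmetric multilinear form one argument at a time in order to match hypergraphs. Our contribution is to recognize the modified updating rule, in every degree, as a procedure of this kind.

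## 2. The updating rule and ties

In this section we recall the rule and specify what happens at a zero input. Let $E$ be a real polynomial of degree $m\ge1$ in $n$ variables. Vidyasagar takes $E$ to be multilinear, but we do not need this. Write

$$E(\mathbf x)=E_0+\sum_{k=1}^m E_k(\mathbf x,\ldots,\mathbf x), \tag{2}$$

where $E_0$ is a constant and $E_k$ is a symmetric $k$-linear form on $\mathbb R^n$. Define the vector-valued function $\mathbf e_k$ by

$$E_k(\mathbf y,\mathbf z_1,\ldots,\mathbf z_{k-1})=\mathbf y\cdot\mathbf e_k(\mathbf z_1,\ldots,\mathbf z_{k-1}). \tag{3}$$

The *input* at time $t$ has one term for each subset of the latest $m-1$ instants:

$$\mathbf h(t)=\sum_{k=1}^m\alpha_k\sum_{0\le\pi_1<\cdots<\pi_{k-1}\le m-2}\mathbf e_k[\mathbf x(t-\pi_1),\ldots,\mathbf x(t-\pi_{k-1})]. \tag{4}$$

Here $\alpha_k=k!\,(m-k)!/(m-1)!$, and for $k=1$ the inner sum is the constant vector $\mathbf e_1$. The *modified updating rule*, equation (59) of Vidyasagar (1994), is

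$$\mathbf x(t+1)=\operatorname{sign}\mathbf h(t). \tag{5}$$

**DEFINITION 1**

A *trajectory* is a sequence $\mathbf x(0),\mathbf x(1),\ldots$ in $\{-1,1\}^n$ that obeys (5) for all $t\ge m-1$, its first $m$ terms being arbitrary. A *tie* occurs at neuron $i$ and time $t$ if $h_i(t)=0$.

This includes the sequences obtained by applying (5) to $m-1$ initial states. At a tie, (5) needs a convention. We consider three.

- **(a)** *Fixed sign:* $x_i(t+1)=\sigma_i$, where $\sigma_i\in\{-1,1\}$ is chosen in advance. The usual choice $\operatorname{sign}0=1$ is of this kind.
- **(b)** *Earlier state:* $x_i(t+1)=x_i(t+1-m)$.
- **(c)** *Current state:* $x_i(t+1)=x_i(t)$.

Vidyasagar adopts (c) for the unmodified gradient rule and states no separate convention for (5). His proof needs the energy to rise strictly whenever $\mathbf x(t+1)\ne\mathbf x(t+1-m)$, which is guaranteed if there are no ties or if (b) is used. Theorem 1 below covers these cases as well as (a). Theorem 2 settles (c).

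## 3. Convergence under modified updating

We begin with the main result.

**Theorem 1.** *Suppose that a trajectory of* (5) *has no ties, or that ties are resolved by convention* (a) *or by convention* (b). *Then there is an integer $N$ such that*

$$\mathbf x(t)=\mathbf x(t-m)\quad\text{for all } t\ge N. \tag{6}$$

*Remark.* Once the convention is fixed, a trajectory is determined by its first $m$ terms. There are thus finitely many trajectories, and a single $N$ serves for all of them.

*Proof.* Keep the latest $m$ states in registers $\mathbf y_1,\ldots,\mathbf y_m$, storing $\mathbf x(s)$ in the register whose index is congruent to $s$ modulo $m$. Then (6) says that the registers eventually stop changing. Let

$$P(\mathbf y_1,\ldots,\mathbf y_m)=\sum_{k=1}^m\alpha_k\sum_{1\le j_1<\cdots<j_k\le m}E_k(\mathbf y_{j_1},\ldots,\mathbf y_{j_k}). \tag{7}$$

The step from $t$ to $t+1$ touches one register $\mathbf y_j$, replacing $\mathbf u=\mathbf x(t+1-m)$ by $\mathbf v=\mathbf x(t+1)$. The other registers hold $\mathbf x(t),\ldots,\mathbf x(t-m+2)$, in an order that is immaterial because each $E_k$ is symmetric. In (7), $\mathbf y_j$ occurs once with each subset of the other registers, so by (3) and (4) the terms containing it add up to $\mathbf y_j\cdot\mathbf h(t)$. Since $\mathbf v=\operatorname{sign}\mathbf h(t)$, the step changes $P$ by

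$$(\mathbf v-\mathbf u)\cdot\mathbf h(t)=2\sum_{i:\,u_i\ne v_i}|h_i(t)|\ \ge\ 0. \tag{8}$$

As $P$ takes finitely many values, it is eventually constant. From then on, by (8), a stored bit can change only at a tie. Under (b) a tie leaves the bit unchanged. Under (a) a tie sets it to the fixed value $\sigma_i$, so each of the $mn$ stored bits changes at most once more. In every case the registers stop changing. □

*Example 1.* For $m=3$ we have $\alpha_1=\alpha_2=1$ and $\alpha_3=3$. The terms of $P$ that contain $\mathbf y_2$ are

$$3E_3(\mathbf y_1,\mathbf y_2,\mathbf y_3)+E_2(\mathbf y_1,\mathbf y_2)+E_2(\mathbf y_2,\mathbf y_3)+E_1(\mathbf y_2)
=\mathbf y_2\cdot[3\mathbf e_3(\mathbf y_1,\mathbf y_3)+\mathbf e_2(\mathbf y_1)+\mathbf e_2(\mathbf y_3)+\mathbf e_1].$$

When $\mathbf y_2$ is about to be overwritten, $\mathbf y_1=\mathbf x(t)$ and $\mathbf y_3=\mathbf x(t-1)$, so the bracket is $\mathbf h(t)$. □

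The proof does not use the values of the $\alpha_k$. Their role is that $\alpha_k\binom mk=m$, which gives $P(\mathbf x,\ldots,\mathbf x)=m[E(\mathbf x)-E_0]$. Thus $P/m$ is the classical polar form, or blossom, of $E-E_0$ (see Ramshaw 1989).

The proof also identifies the limit cycles. Call a point of $\{-1,1\}^{mn}$ a *local maximum* of $P$ if no reversal of a single bit increases $P$.

**COROLLARY 1**

*Under convention* (b), *a sequence in $\{-1,1\}^n$ with $\mathbf x(t+m)=\mathbf x(t)$ for all $t\geq 0$ is a trajectory if and only if $(\mathbf x(1),\ldots,\mathbf x(m))$ is a local maximum of $P$.*

*Proof.* Such a sequence obeys (b) automatically, so it is a trajectory exactly when $x_i(t+1)h_i(t)\ge0$ for all $i$ and all $t\ge m-1$. Its registers always hold $\mathbf y_j=\mathbf x(j)$. Reversing bit $i$ of the register assigned to time $t+1$ changes $P$ by $-2x_i(t+1)h_i(t)$. As $i$ and $t$ vary, this accounts for all $mn$ bits. □

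It remains to examine convention (c). The next result is not needed for theorem 1. It shows that (c) cannot be added to the conventions allowed there.

**Theorem 2.** *Suppose ties are resolved by convention* (c).

1. *If $m\le2$, then every trajectory satisfies* (6) *for some $N$.*
2. *For every $m\ge3$, there is a multilinear polynomial of degree $m$ with a periodic trajectory of least period $m+1$. This trajectory satisfies* (6) *for no $N$.*

*Proof.* For $m=1$, conventions (b) and (c) coincide. Let $m=2$. Equation (8) holds however ties are resolved, so $P$ is eventually constant. After that, $x_i(t+1)$ equals $x_i(t-1)$ if there is no tie, and equals $x_i(t)$ if there is one. If two consecutive values of $x_i$ now agree, then $x_i$ stays constant. Otherwise it alternates forever. In both cases it eventually has period dividing two, which proves the first statement.

For $m\ge3$, take $n=m+2$ and

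$$E(\mathbf x)=(m-3)(x_1+x_2)-(m-1)x_1x_2+x_3x_4\cdots x_{m+2}. \tag{9}$$

Since $\alpha_1=1$, $\alpha_2=2/(m-1)$ and $E_2(\mathbf y,\mathbf z)=-\tfrac{m-1}{2}(y_1z_2+y_2z_1)$, formula (4) gives

$$h_1(t)=m-3-\sum_{j=0}^{m-2}x_2(t-j), \tag{10}$$

and the same holds with the subscripts 1 and 2 interchanged.

Let $s(t)$ repeat the block consisting of two entries $-1$ followed by $m-1$ entries $+1$. Its least period is $m+1$, and any $m+1$ consecutive terms add up to $m-3$. We claim that

$$\mathbf x(t)=(s(t),s(t),1,\ldots,1)$$

is a trajectory. For $i\ge3$ we have $h_i(t)=1$, so these neurons obey (5). By (10),

$$h_1(t)=h_2(t)=s(t+1)+s(t+2). \tag{11}$$

If $s(t+1)=s(t+2)$, then this input has sign $s(t+1)$, as (5) requires. Otherwise there is a tie, and $s(t+1)$ ends a run of equal terms. Every run has length at least two, so $s(t+1)=s(t)$, as (c) requires. This proves the claim.

Finally, a sequence of period $m+1$ that satisfied (6) would be constant, and this one is not. □

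## 4. Conclusions

When the latest $m$ states are stored by time modulo $m$, the modified updating rule maximizes one fixed polynomial over one register after another. The theorem of Vidyasagar (1994) then follows from the finiteness argument used for asynchronous networks, and the proof is no longer for general $m$ than for $m=2$. It applies in the absence of ties, with a fixed sign at ties, and with ties resolved by the state of $m$ steps earlier. In the last case the limit cycles are given exactly by the local maxima of the polar form of the objective function. If ties are resolved by the current state, the period-$m$ conclusion is valid for all objective functions of degree $m$ only when $m\le2$.
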